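\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\W}{\operatorname{W}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\g}{\gamma}
\newcommand{\Lam}{\Lambda}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Step-Size Schedules for the Unadjusted Langevin Algorithm\\ on Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many iterations the Unadjusted Langevin Algorithm (ULA) needs on a smooth log-concave target when its step sizes are chosen optimally. Suppose the target is $L$-smooth, has second moment at most $M^2$ about its mode, and has covariance at most $\Lam I$, with $\Lam\le M^2\le d^2\Lam$. A double-loop schedule brings $\TV$, $\sqrt{\KL}$ and $\W_2/\sqrt\Lam$ below $\eps$ in
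\[
\tO\Big(L\sqrt d\,\big(\Lam/\eps+\Lam^{3/4}M^{1/2}\big)\Big)
\]
iterations. Under mild restrictions on the parameters, we show that no schedule does better and that constant step sizes can be polynomially worse. In the setting of Rolland, Eftekhari, Kavis and Cevher, their $\KL$, $\TV$ and $\W_2$ complexities $d^3\eps^{-3/2}$, $d^3\eps^{-3}$ and $d^9\eps^{-6}$ become $d^{5/2}\eps^{-1/2}$, $d^{5/2}\eps^{-1}$ and $d^{7/2}\eps^{-1}$.
\end{abstract}

\section{Introduction}

Consider a target $\pi\propto e^{-f}$ on $\R^d$, with $f$ convex and $\nabla f$ Lipschitz with constant $L$. Given step sizes $\g_k$ and independent standard Gaussian vectors $\xi_k$, ULA is the recursion
\begin{equation}\label{eq:ula}
X_{k+1}=X_k-\g_k\nabla f(X_k)+\sqrt{2\g_k}\,\xi_k .
\end{equation}
Large steps move quickly but bias the output. The schedule $(\g_k)$ is the only means of balancing the two effects.

Durmus, Majewski and Miasojedow \cite{DMM} analyzed \eqref{eq:ula} as a convex optimization method. With constant step $\g$, the averaged law $\bar\mu_n$ of $n$ iterates satisfies
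\begin{equation}\label{eq:dmm}
\KL(\bar\mu_n;\pi)\le \frac{\W_2^2(\mu_0,\pi)}{2n\g}+Ld\g .
\end{equation}
Rolland, Eftekhari, Kavis and Cevher \cite{REKC} proposed to restart this estimate. Each outer iteration of their Double-Loop ULA converts the right side of \eqref{eq:dmm} into a new transport bound and lowers the step size. Writing $M^2$ for the second moment of $\pi$, their main theorem gives accuracy $\eps$ after $\tO(LM^2d\,\eps^{-3/2})$ iterations in $\KL$, $\tO(LM^2d\,\eps^{-3})$ in $\TV$, and $\tO(LM^8d\,\eps^{-6})$ in $\W_2$.

We keep the double-loop idea and replace both estimates that enter it. In place of \eqref{eq:dmm} we prove a R\'enyi bound with bias term $\tO(L^2d\g^2)$. This bound controls rare events, so it can be turned into a coupling whose range is set by the largest standard deviation of $\pi$ rather than by $M$. Our contributions are as follows.
\begin{itemize}
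\item We give a schedule that improves all three bounds of \cite{REKC}, in both dimension and accuracy, under weaker assumptions (Theorem~\ref{thm:upper}). It needs neither clipping nor averaging.
\item We prove a matching lower bound for arbitrary steps $\g_k\le1/L$, including non-monotone, randomized and averaged schemes (Theorem~\ref{thm:lower}).
\item We show that decreasing the step size can save a polynomial factor over every constant step size.
\end{itemize}

\paragraph{Road map.} Section~2 discusses earlier work and Section~3 fixes the setting. Section~4 presents the schedule and its guarantee, and Section~5 the lower bound. The proofs are in the appendices.

\section{Related work}

\paragraph{ULA without strong convexity.} Table~\ref{tab} lists the closest bounds known to us \cite{DM,DMM,REKC,CELSZ}. The analysis under a Poincar\'e inequality in \cite{CELSZ}, which builds on \cite{VW}, has the best accuracy dependence among them but a large dimension dependence. Penalized and non-smooth variants are treated in \cite{DKR,Lehec}.

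\paragraph{Bias and step sizes.} For strongly convex potentials, Wasserstein bias bounds of first order in $\g$ that need no third derivatives were recently obtained by Pedrotti and Whalley \cite{PW}; see \cite{XZ} for Moreau--Yosida ULA. Importing such bounds through a quadratic penalty changes the target and costs further powers of $1/\eps$. Decreasing steps were shown to remove a logarithmic factor in the strongly convex case in \cite{DK}.

\paragraph{Other samplers.} Our results concern the iteration \eqref{eq:ula}. Samplers that use rejection steps or momentum can be faster, and can depend polylogarithmically on $1/\eps$ \cite{AC,CCLZ,YGC}. We do not improve on them. Theorem~\ref{thm:lower} shows that no tuning of ULA achieves such a dependence.

\paragraph{Techniques.} The restart strategy comes from \cite{REKC}. We use the proximal sampler \cite{LST,CCSW} as an exact reference chain. Steering one chain onto another and paying by a change of measure is the method of \cite{ATW}, developed for sampling as shifted composition in \cite{SC}. Our hard instance is a convexified version of Neal's funnel \cite{Neal}.

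\section{Preliminaries}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The notation $\tO$ hides powers of $\log(2dLM^2/\eps)$.

\subsection{Distances between distributions}

We use $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, the relative entropy $\KL$, the Wasserstein distance $\W_2$, and $\chi^2(\mu;\nu)=\int(d\mu/d\nu)^2d\nu-1$. Progress between outer iterations is measured as follows.

\begin{defn}
A law $\mu$ is \emph{$(W,\delta)$-close} to $\pi$ if some coupling $(X,Y)$ of $\mu$ and $\pi$ satisfies $\Pr(|X-Y|>W)\le\delta$.
\end{defn}

By Strassen's theorem \cite{Strassen}, this holds as soon as $\mu(A)\le\pi(A^W)+\delta$ for all closed $A$. Here $A^W$ is the closed $W$-neighborhood of $A$.

\subsection{Log-concave distributions and their tails}

\begin{defn}
For $\Lam\le M^2$, the class $\mathcal C(L,M,\Lam)$ consists of the laws $\pi\propto e^{-f}$ such that $f$ is convex and minimized at $0$, $\nabla f$ is $L$-Lipschitz, $\E_\pi|X|^2\le M^2$, and $\Cov(\pi)\preceq\Lam I$.
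\end{defn}

The Cram\'er--Rao inequality gives $L\Lam\ge1$ and $LM^2\ge d$. The setting of \cite{REKC} is the following.

\begin{assumption}\label{as:tail}
There are $\eta,M_\eta>0$ such that $f(x)-f(0)\ge\eta|x|$ whenever $|x|\ge M_\eta$, and $2d(d+1)/\eta^2+M_\eta^2\le M^2$.
\end{assumption}

This assumption implies $\E_\pi|X|^2\le M^2$ \cite{DMM}. The targets of \cite{REKC} therefore lie in $\mathcal C(L,M,M^2)$, with $M=O(d)$ for fixed $\eta$ and $M_\eta$.

We use three known facts about $\pi\in\mathcal C(L,M,\Lam)$. First, like every log-concave law with second moment at most $M^2$, it satisfies \cite{LV}
\begin{equation}\label{eq:tail}
\Pr(|X|>rM)\le e^{1-r}\qquad(r\ge1).
\end{equation}
The other two follow because its Poincar\'e constant is at most $C\Lam$, by the recently proved Kannan--Lov\'asz--Simonovits conjecture \cite{BKL}. (The earlier bound of \cite{Klartag} would cost only logarithms.) By \cite{GM} and \cite{Liu} respectively, all Borel sets $A,A'$ and all laws $\nu$ satisfy
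\begin{equation}\label{eq:poinc}
\operatorname{dist}(A,A')\le C\sqrt\Lam\,\log\frac{e}{\pi(A)\pi(A')},
\qquad
\W_2^2(\nu,\pi)\le C\Lam\,\chi^2(\nu;\pi).
\end{equation}

\section{An optimal double-loop schedule}

\subsection{The algorithm}

Algorithm~\ref{alg} uses two large absolute constants, $K$ and $C_0$, chosen in that order. The quantity $D_j$ bounds the distance from the current iterate to a sample of $\pi$, in units of $\sqrt\Lam$.

\begin{algorithm}[h]
\caption{Double-loop ULA with shrinking stages}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $L,M,\Lam,\eps$ and a starting point $X_0$.
\STATE $\ell\leftarrow C_0\log(2dLM^2/\eps)$, \quad $D_0\leftarrow4\ell M/\sqrt\Lam$, \quad $j\leftarrow0$.
\WHILE{$D_j>K\ell$}
\STATE Run $n_j=\lceil K\Lam D_j/\g_j\rceil$ steps of \eqref{eq:ula} with step $\g_j=\min\{1,\sqrt{D_j/d}\}/(KL\sqrt\ell)$.
\STATE $D_{j+1}\leftarrow D_j/2$, \quad $j\leftarrow j+1$.
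\ENDWHILE
\STATE $\g_*\leftarrow\eps/(KL\sqrt{d\ell})$, \quad $n_*\leftarrow\lceil K^3\Lam\ell^2/\g_*\rceil$.
\STATE Run $(\lceil2\ell\rceil+1)\,n_*$ steps of \eqref{eq:ula} with step $\g_*$ and return the last iterate.
\end{algorithmic}
\end{algorithm}

\subsection{Relation between couplings and R\'enyi bounds}

The outer loop alternates between two estimates. The first turns a coupling into a density bound. It is proved in Appendix~\ref{app:stage}.

\begin{prop}[one stage]\label{prop:stage}
Let $f$ be convex and $L$-smooth. Run ULA for $n\ge2$ steps with constant step $\g$, where $(L\g)^2\log n\le c$ and $T=n\g\ge1/L$. Let $x_0\sim\pi$ be coupled with $X_0$, the pair being independent of the noise, and let $G=\{|X_0-x_0|\le W\}$. Then the measure $\Pr(G,\,X_n\in\cdot)$ has a density $h$ with respect to $\pi$, and
\[
\log\int h^2\,d\pi\le B:=C\Big(\frac{W^2}{T}+L^2\g^2d\log n\Big).
\]
\end{prop}

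Suppose the initial law is $(W,\delta)$-close to $\pi$. By Cauchy--Schwarz, the law $\mu$ of $X_n$ then satisfies
\begin{equation}\label{eq:sets}
\mu(A)\le\delta+\sqrt{e^{B}\pi(A)}\qquad\text{for every Borel set }A.
\end{equation}
The second estimate turns \eqref{eq:sets} back into a coupling.

\begin{lem}\label{lem:back}
Let $\pi\in\mathcal C(L,M,\Lam)$, and let $\mu$ satisfy \eqref{eq:sets} with $B\ge0$. For every $\delta'\in(0,1/2]$, the law $\mu$ is $\big(C\sqrt\Lam\,(B+\log(1/\delta')),\ \delta+\delta'\big)$-close to $\pi$.
\end{lem}

\begin{proof}
Let $W$ be the stated radius. If $\pi(A)\le e^{-B}\delta'^2$, then $\mu(A)\le\delta+\delta'$. Otherwise \eqref{eq:poinc} gives $\pi(A^W)\ge1-\delta'\ge\mu(A)-\delta'$. Strassen's theorem applies in both cases.
\end{proof}

\subsection{Convergence analysis}

\begin{thm}[iteration complexity]\label{thm:upper}
Let $\pi\in\mathcal C(L,M,\Lam)$ and $0<\eps\le1/2$, and let $X_0$ satisfy \eqref{eq:tail}. Algorithm~\ref{alg} performs
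\[
N\le C\ell^{7/2}\Big(L\sqrt d\,\frac{\Lam}{\eps}+L\sqrt d\,\Lam^{3/4}M^{1/2}+LM\sqrt\Lam\Big)
\]
iterations, and the law $\mu$ of its output satisfies
\[
\KL(\mu;\pi)\le\eps^2,\qquad \TV(\mu,\pi)\le\eps,\qquad \W_2(\mu,\pi)\le\eps\sqrt\Lam .
\]
In particular, taking $\Lam=M^2$ and rescaling $\eps$:
\begin{itemize}
\item $\tO(LM^2\sqrt d\,\eps^{-1/2})$ iterations give $\KL(\mu;\pi)\le\eps$;
\item $\tO(LM^2\sqrt d\,\eps^{-1})$ iterations give $\TV(\mu,\pi)\le\eps$;
\item $\tO(LM^3\sqrt d\,\eps^{-1})$ iterations give $\W_2(\mu,\pi)\le\eps$, for $\eps\le M/2$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:upper}. The third term of $N$ is at most the second when $M\le d\sqrt\Lam$.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}\hline
 & $\W_2$ & $\TV$ & $\KL$\\\hline\hline
Durmus, Moulines \cite{DM} & -- & $L^2d^5\eps^{-2}$ & --\\\hline
Durmus et al.\ \cite{DMM} & -- & $Ld^3\eps^{-4}$ & $Ld^3\eps^{-2}$\\\hline
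Rolland et al.\ \cite{REKC} & $Ld^9\eps^{-6}$ & $Ld^3\eps^{-3}$ & $Ld^3\eps^{-3/2}$\\\hline
Chewi et al.\ \cite{CELSZ} & -- & $L^2d^7\eps^{-2}$ & $L^2d^7\eps^{-1}$\\\hline
Theorems \ref{thm:upper} and \ref{thm:lower} & $Ld^{7/2}\eps^{-1}$ & $Ld^{5/2}\eps^{-1}$ & $Ld^{5/2}\eps^{-1/2}$\\\hline
\end{tabular}
\caption{ULA iterations to reach accuracy $\eps$, up to logarithms, when $M\asymp d$ and $\Lam=M^2$. The last row is also a lower bound.}\label{tab}
\end{table}

\paragraph{Shape of the schedule.} In \cite{REKC} the stages grow geometrically. Here the burn-in stages shrink along with the step size, and only the final stage depends polynomially on $\eps$. The smallest step is used for a total time $\tO(\Lam)$, however far the start is from equilibrium.

\paragraph{Initialization.} The start may be the mode, $\mathcal N(0,I/L)$, or any log-concave law with second moment at most $M^2$. This covers the initializations of \cite{REKC}.

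\section{Lower bound for arbitrary schedules}

A \emph{schedule of length at most $N$} consists of steps $\g_k\in(0,1/L]$ and an output index $n\le N$. These may be random, provided they are independent of $X_0$ and of the noise. Returning a random iterate, or restarting from one, is a special case. The iterates are not clipped.

\begin{thm}[optimality]\label{thm:lower}
There is an absolute constant $C_1$ with the following property. Put $\mathsf p=(C_1\log(2dLM^2/\eps))^{C_1}$ and suppose that
\[
\mathsf p\le\min\{d,1/\eps\},\qquad L\Lam\ge\mathsf p\sqrt d,\qquad LM^2\ge\mathsf p\,d,\qquad \Lam\le M^2\le d^2\Lam .
\]
Start ULA from $\mathcal N(0,I/L)$ and let $\mu$ be the law of its output.
\begin{enumerate}
\item There is a target $\pi\in\mathcal C(L,M,\Lam)$, satisfying Assumption~\ref{as:tail}, for which the following holds. If a schedule of length at most $N$ achieves any one of $\TV(\mu,\pi)\le\eps$, $\KL(\mu;\pi)\le\eps^2$ or $\W_2(\mu,\pi)\le\eps\sqrt\Lam$, then
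\[
N\ge\mathsf p^{-1}L\sqrt d\,\big(\Lam/\eps+\Lam^{3/4}M^{1/2}\big).
\]
\item If $N$ steps of a fixed constant size $\g\le1/L$ achieve $\TV(\mu,\pi)\le\eps$ for all $\pi\in\mathcal C(L,M,\Lam)$, then
\[
N\ge\mathsf p^{-1}L\sqrt d\,M\sqrt\Lam/\eps .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}.

\paragraph{Why small final steps cannot remove the bias.} ULA inflates the variance of the fast coordinates. In our example this inflation pushes on one slow coordinate. The fast coordinates recover soon after the step size is lowered, but the slow one does not. A quadratic statistic records the accumulated push exactly, and the push has the same sign for every schedule.

\paragraph{The gain from annealing.} Take $\Lam=1$ and $M\asymp\sqrt d$, with $L$ in the range of Theorem~\ref{thm:lower}. Up to logarithms, the best schedule costs $L(\sqrt d/\eps+d^{3/4})$, whereas a constant step costs at least $Ld/\eps$.

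\section{Conclusion}

A double-loop schedule is optimal for ULA on smooth log-concave targets, up to logarithms and in the range of Theorem~\ref{thm:lower}. Its cost has two parts: a burn-in term that does not depend polynomially on the accuracy, and an accuracy term governed by the largest variance. We have not proved optimality when $L\Lam<\sqrt d$, or for steps larger than $1/L$.

\appendix

\section{Proof of Proposition~\ref{prop:stage}}\label{app:stage}

Rescale so that $L=1$. We identify measures with their densities and write $\pi_s=\pi*\mathcal N(0,sI)$. Two lemmas come first.

\begin{lem}\label{lem:subg}
Suppose a random vector $V\in\R^d$ satisfies $\E e^{\ip{v}{V}}\le e^{|v|^2/2}$ for all $v$. Then $\E e^{a|V|^2}\le e^{2ad}$ for $0\le a\le1/4$. The hypothesis holds for $V=\nabla f(X)$ with $X\sim\pi$.
\end{lem}

\begin{proof}
For an independent standard Gaussian $\xi$,
\[
\E e^{a|V|^2}=\E e^{\sqrt{2a}\ip{\xi}{V}}\le\E e^{a|\xi|^2}=(1-2a)^{-d/2}\le e^{2ad}.
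\]
By smoothness, $1=\E e^{f(X)-f(X-v)}\ge e^{-|v|^2/2}\,\E e^{\ip{v}{\nabla f(X)}}$.
\end{proof}

\begin{lem}\label{lem:heat}
For $0<s\le1/24$ we have $\E_\pi(\pi_s/\pi)^3\le e^{20s^2d}$.
\end{lem}

\begin{proof}
The function $f_s=-\log\pi_s$ is smooth, and it is convex by Pr\'ekopa's theorem. Moreover $\nabla^2f_s\preceq I$, because $e^{|x|^2/2}\pi_s(x)$ is a mixture of log-convex functions. Put $H_s=|\nabla f_s|^2-\Delta f_s$, so that $\partial_s\log\pi_s=H_s/2$.

For $|\theta|\le1/4$, the map $x\mapsto x-\theta\nabla f_s(x)$ is a diffeomorphism. Change variables, and use smoothness together with $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$:
\[
1=\int\pi_s(x-\theta\nabla f_s)\det(I-\theta\nabla^2f_s)\,dx
\ge\E_{\pi_s}\exp\big(\theta H_s-\tfrac{\theta^2}{2}|\nabla f_s|^2-\theta^2d\big).
\]
Cauchy--Schwarz and Lemma~\ref{lem:subg}, applied to $\pi_s$, give $\E_{\pi_s}e^{\theta H_s/2}\le e^{\theta^2d}$.

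Let $r_u=\pi_u/\pi$ and $J=\sup_{u\le s}\E_\pi r_u^{-1}$. By Jensen's inequality, $r_u(x)=\E e^{f(x)-f(x+\sqrt u\xi)}\ge e^{-ud/2}$, so $J$ is finite. Let $s'\le s$ and $|p|\le3$. Since $\log r_{s'}=\int_0^{s'}H_u/2\,du$, Jensen and Cauchy--Schwarz yield
\[
\E_\pi r_{s'}^p\le\frac1{s'}\int_0^{s'}\E_{\pi_u}\big[e^{ps'H_u/2}\,r_u^{-1}\big]du
\le\frac1{s'}\int_0^{s'}\big(\E_{\pi_u}e^{ps'H_u}\big)^{1/2}\big(\E_\pi r_u^{-1}\big)^{1/2}du
\le e^{2p^2s^2d}J^{1/2}.
\]
Taking $p=-1$ gives $J\le e^{4s^2d}$. Taking $p=3$ then gives the claim.
\end{proof}

\paragraph{Step 1: a stationary chain with nearly the same recursion.}
Work under a probability $\mathbb Q$ for which $Z_k,Z_k'$ are independent standard Gaussians, independent of $(X_0,x_0)$. Let $\mathcal F_k$ be generated by $(X_0,x_0)$ and the $Z_i,Z_i'$ with $i<k$.

For $y\in\R^d$, put $U_y(w)=|w|^2/2+f(y+\sqrt\g\,w)$. This function is $1$-strongly convex and $(1+\g)$-smooth. Let $S_y$ be the Brenier map from $\mathcal N(0,I)$ to the law proportional to $e^{-U_y}$.

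Caffarelli's theorem \cite{Caf,CP} states that the Brenier map from a law with $\beta$-smooth potential to a law with $\alpha$-strongly convex potential is $\sqrt{\beta/\alpha}$-Lipschitz. Applied in both directions, it gives $(1+\g)^{-1/2}I\preceq\nabla S_y\preceq I$ almost everywhere. Hence
\[
\nabla U_y\circ S_y-\mathrm{id}=(\nabla U_y-\mathrm{id})\circ S_y+(S_y-\mathrm{id})
\]
is $2\g$-Lipschitz. Its Gaussian mean is zero, because $\int\nabla U_y\,e^{-U_y}=0$.

Define
\[
y_k=x_k+\sqrt\g Z_k,\qquad x_{k+1}=y_k+\sqrt\g\,S_{y_k}(Z_k'),\qquad m_k=\sqrt\g\,\big(\nabla U_{y_k}(S_{y_k}(Z_k'))-Z_k'\big).
\]
This is the proximal sampler: $x_{k+1}$ is drawn from the conditional law of $X\sim\pi$ given $X+\sqrt\g Z=y_k$. So $x_k\sim\pi$ for all $k$. With $g_k=\nabla f(x_k)$, the definition of $m_k$ rearranges to
\begin{equation}\label{eq:ref}
x_{k+1}+\g g_{k+1}=x_k+\sqrt\g\,(Z_k+Z_k')+m_k .
\end{equation}
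Gaussian concentration gives
\begin{equation}\label{eq:msub}
\E\big[e^{\ip{v}{m_k}}\mid\mathcal F_k,Z_k\big]\le e^{2\g^3|v|^2}\qquad(v\in\R^d).
\end{equation}

\paragraph{Step 2: steering.}
Put $r_k=n-k$ and $\hat X_0=X_0$, and define
\[
e_k^+=\hat X_k-\g\nabla f(\hat X_k)-x_k,\qquad \theta_k=\frac{e_k^+}{r_k\sqrt\g},\qquad
\hat X_{k+1}=\hat X_k-\g\nabla f(\hat X_k)+\sqrt\g\,(Z_k-\theta_k+Z_k').
\]
Since $r_{n-1}=1$, we have $\hat X_n=x_{n-1}+\sqrt\g(Z_{n-1}+Z_{n-1}')$. Its law under $\mathbb Q$ is $\pi_{2\g}$.

Let $\mathcal E=\sum_{k<n}|\theta_k|^2$ and $\mathcal L=\exp(\sum_{k<n}\ip{\theta_k}{Z_k}-\mathcal E/2)$. Each $\theta_k$ is $\mathcal F_k$-measurable. Under the measure $\mathcal L\,d\mathbb Q$, the pair $(X_0,x_0)$ therefore keeps its law and $\hat X$ is ULA.

It follows that the measure in the proposition has density $h_1=\E_{\mathbb Q}[1_G\mathcal L\mid\hat X_n]$ with respect to $\pi_{2\g}$. From now on, expectations are under $\mathbb Q$. Jensen, Cauchy--Schwarz and the identity $\E\exp(8\sum\ip{\theta_k}{Z_k}-32\mathcal E)=1$ give
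\[
\int h_1^4\,d\pi_{2\g}\le\E[1_G\mathcal L^4]\le\big(\E[1_Ge^{28\mathcal E}]\big)^{1/2}.
\]
Since $h=h_1\pi_{2\g}/\pi$, Cauchy--Schwarz and Lemma~\ref{lem:heat} give
\begin{equation}\label{eq:hbound}
\int h^2d\pi\le\Big(\int h_1^4\,d\pi_{2\g}\Big)^{1/2}\big(\E_\pi(\pi_{2\g}/\pi)^3\big)^{1/2}
\le e^{40\g^2d}\,\big(\E[1_Ge^{28\mathcal E}]\big)^{1/4}.
\end{equation}

\paragraph{Step 3: the cost of steering.}
Let $e_k=\hat X_k-x_k-\g g_k$ and $d_k=\nabla f(\hat X_k)-g_k$, so that $e_k^+=e_k-\g d_k$. Cocoercivity of $\nabla f$ gives $\ip{e_k}{d_k}\ge|d_k|^2-\g|g_k||d_k|$. As $\g\le1$,
\begin{equation}\label{eq:coco}
|e_k^+|^2\le|e_k|^2-\g|d_k|^2+2\g^2|g_k||d_k|\le|e_k|^2+\g^3|g_k|^2 .
\end{equation}
By \eqref{eq:ref}, $e_{k+1}=(1-1/r_k)e_k^+-m_k$. For $r_k\ge2$, expanding the square gives
\[
\frac{|e_k^+|^2}{r_k^2}=\frac{|e_k^+|^2}{r_k}-\frac{|e_{k+1}|^2}{r_{k+1}}-\frac{2\ip{e_k^+}{m_k}}{r_k}+\frac{|m_k|^2}{r_{k+1}} .
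\]
Sum over $k$, add the term with $r_k=1$, apply \eqref{eq:coco}, and divide by $\g$. On $G$ we have $|e_0|^2/T\le2W^2/T+2\g^2|g_0|^2$, because $T\ge1$. Thus on $G$,
\[
\mathcal E\le2W^2/T+\mathcal R+\mathcal M,
\]
where
\[
\mathcal R=2\g^2|g_0|^2+\sum_{k<n}\frac{\g^2|g_k|^2}{r_k}+\sum_{k<n-1}\frac{|m_k|^2}{\g\,r_{k+1}},
\qquad
\mathcal M=-\frac{2}{\sqrt\g}\sum_{k<n-1}\ip{\theta_k}{m_k}.
\]

The variable $\mathcal R$ is a nonnegative combination of the $|g_k|^2$ and the $|m_k|^2/(4\g^3)$, with total weight at most $C\g^2\log n$. Lemma~\ref{lem:subg} applies to each of these terms, using stationarity for $g_k$ and \eqref{eq:msub} for $m_k$. When $\g^2\log n\le c$, convexity of the exponential gives $\E e^{112\mathcal R}\le e^{C\g^2d\log n}$.

Next, \eqref{eq:msub} gives $\E\exp(\lambda\mathcal M-8\lambda^2\g^2\mathcal E)\le1$ for every real $\lambda$. Hence $\E e^{112\mathcal M-56\mathcal E}\le1$ once $c$ is small.

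On $G$ we have $28\mathcal E\le112W^2/T+56\mathcal R+(56\mathcal M-28\mathcal E)$. By Cauchy--Schwarz,
\[
\E[1_Ge^{28\mathcal E}]\le\exp\big(112W^2/T+C\g^2d\log n\big).
\]
Inserting this in \eqref{eq:hbound} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Rescale so that $L=1$ and normalize $f(0)=0$. Put $\delta=e^{-\ell}$, and let $J\le\ell$ be the number of burn-in stages.

\paragraph{Iteration count.}
We have $n_j\le C\Lam\sqrt\ell\,(D_j+\sqrt{dD_j})$, and the $D_j$ decrease geometrically. The burn-in therefore takes at most $C\ell^{3/2}(M\sqrt\Lam+\sqrt d\,\Lam^{3/4}M^{1/2})$ steps. The final stage takes at most $C\ell^{7/2}\Lam\sqrt d/\eps$ steps. This is the stated bound.

For $C_0$ large, each of $N$, $d$, $M$ and $1/\eps$ is at most $e^{\ell/100}$. In particular $\log N\le\ell$. Every application of Proposition~\ref{prop:stage} below then meets its hypotheses, provided $K$ is large.

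\paragraph{Burn-in.}
We claim that after $j\le J$ stages the law is $(\sqrt\Lam D_j,(j+2)\delta)$-close to $\pi$. For $j=0$ this follows from \eqref{eq:tail} and an independent coupling.

Assume the claim for some $j<J$. Proposition~\ref{prop:stage} gives \eqref{eq:sets} after the next stage, with
\[
B\le C\big(\Lam D_j^2/(K\Lam D_j)+\g_j^2d\ell\big)\le CD_j/K .
\]
Apply Lemma~\ref{lem:back} with $\delta'=\delta$. Since $\ell<D_j/K$, the new radius is at most $C\sqrt\Lam(D_j/K+\ell)\le\sqrt\Lam D_j/2$. This proves the claim.

The law $\mu^0$ at the end of the burn-in is thus $(K\ell\sqrt\Lam,\delta_1)$-close to $\pi$, where $\delta_1=(J+2)\delta$.

\paragraph{Forgetting the start.}
Let $P$ be the kernel of $n_*$ steps of size $\g_*$. Put $\mu^i=\mu^0P^i$ and $\nu^i=\pi P^i$.

Consider Proposition~\ref{prop:stage} with $W\le K\ell\sqrt\Lam$, step $\g_*$, and $n_*\le n\le N$. It gives $B\le C/K\le1/100$. So for $i\ge1$, both $\mu^i$ and $\nu^i$ satisfy \eqref{eq:sets} with parameters $\delta_1$ and $B=1$.

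Suppose $\alpha=\TV(\mu^i,\nu^i)\ge100\delta_1$. Write $\mu^i-\nu^i=\alpha(\mu'-\nu')$ with probability measures $\mu'\le\mu^i/\alpha$ and $\nu'\le\nu^i/\alpha$. Both satisfy \eqref{eq:sets} with parameters $1/100$ and $B=1+2\ell$. By Lemma~\ref{lem:back}, both are $(K\ell\sqrt\Lam,1/50)$-close to $\pi$.

Proposition~\ref{prop:stage} now shows that $\mu'P$ dominates a measure $h\pi$ of mass at least $0.98$ with $\int h^2d\pi\le e^{0.01}$. Then
\[
\|h-1\|_{L^1(\pi)}\le(e^{0.01}-0.96)^{1/2}<0.23,
\]
so $\TV(\mu'P,\pi)\le1/4$. The same holds for $\nu'P$. Consequently $\TV(\mu^{i+1},\nu^{i+1})\le\alpha/2$.

Total variation never increases under $P$. With $i=\lceil2\ell\rceil+1$, the output law $\mu=\mu^i$ and the law $\nu=\nu^i$ therefore satisfy
\begin{equation}\label{eq:final}
\alpha: =\TV(\mu,\nu)\le100\delta_1\le e^{-\ell/2},\qquad \chi^2(\nu;\pi)\le C\eps^2/K^2 .
\end{equation}
The second bound is Proposition~\ref{prop:stage} with $X_0=x_0$ and $W=0$.

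\paragraph{Wasserstein distance.}
The map $x\mapsto x-\g\nabla f(x)$ is nonexpansive and fixes $0$. So under either $\mu$ or $\nu$,
\[
(\E|X|^4)^{1/4}\le C(M+N\sqrt d)\le e^{\ell/40}.
\]
A maximal coupling and Cauchy--Schwarz give $\W_2^2(\mu,\nu)\le4\sqrt\alpha\,e^{\ell/20}\le\eps^2/4$. By \eqref{eq:poinc} and \eqref{eq:final}, $\W_2(\nu,\pi)\le\eps\sqrt\Lam/2$. Since $\Lam\ge1$, we get $\W_2(\mu,\pi)\le\eps\sqrt\Lam$.

\paragraph{Relative entropy.}
Let $h=d\mu/d\pi$, $h'=d\nu/d\pi$ and $E=\{h>4,\ h>2h'\}$. Then $\mu(E)\le2(\mu-\nu)(E)\le2\alpha$. Outside $E$, considering the cases $h'\ge2$ and $h'<2$ separately gives
\[
h\log h-h+1\le(h-1)^2\le9(h'-1)^2+8|h-h'|.
\]

To control the integral over $E$, note that the Lebesgue density of $\mu$ is at most $\g_*^{-d/2}$. We also have $0\le f(x)\le|x|^2/2$. Since $f\ge0$, the quantity $\log\int e^{-f}$ is at most the entropy of $\pi$, which is at most $\frac d2\log(2\pi eM^2/d)$. Hence $\log h(x)\le|x|^2/2+Cd\ell$, and $\|(\log h)_+\|_{L^2(\mu)}\le e^{\ell/10}$. Altogether,
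\[
\KL(\mu;\pi)\le9\chi^2(\nu;\pi)+16\alpha+\sqrt{2\alpha}\,e^{\ell/10}\le\eps^2 .
\]
Pinsker's inequality gives the $\TV$ bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Rescale so that $L=10$. Then $\g_k\le1/10$, and the start is Gaussian with covariance $I/10$, centered at the minimizer. We may assume $N\le2dLM^2/\eps$, since otherwise there is nothing to prove.

Let $Q$ be a sufficiently large constant multiple of $\log(2dLM^2/\eps)$. We then choose $C_1$ so that $\mathsf p\ge Q^{20}$. Write $x=(t,z,y)\in\R\times\R^m\times\R^{d-m-1}$, where $m=\lfloor(d-1)/2\rfloor\ge Q^4$.

We use the following standard facts. If the Hessian of a potential is at least $A\succ0$, then the covariance is at most $A^{-1}$, the mean of $\ip{A(X-x^*)}{X-x^*}$ is at most the dimension (where $x^*$ is the minimizer), and Lipschitz functions have Gaussian concentration. Marginals inherit scalar upper and lower Hessian bounds.

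\subsection{The targets}

We use two choices of a scale $S$, an offset $\rho$ and a wall $\kappa$.
\begin{itemize}
\item \emph{Case 1.} $S=\rho=\sqrt\Lam/Q^2$ and $\kappa=0$.
\item \emph{Case 2.} $s=\sqrt\Lam/Q^5$, $\rho=\min\{M/Q^3,\ ms/Q^2\}$, $S=\sqrt{\rho s}$, and $\kappa(t)=\frac12(\rho/16-t)_+^2$. Here $s\ge1$, $\rho\ge QS$ and $\rho\ge cM/Q^7$.
\end{itemize}
In both cases $m^{1/4}\le S\le\rho\le S\sqrt m/Q$. Put $R_0=\rho+QS$ and $R=100R_0+\sqrt m$. Then $R\le201\,S\sqrt m/Q$.

\paragraph{The funnel.}
Fix a smooth cutoff $\psi$ equal to $1$ on $[0,5]$ and to $0$ on $[6,\infty)$. For a small absolute constant $a>0$, put
\[
\beta=\frac{a}{S\sqrt m},\qquad \sigma=\frac{\beta m}2\Big(1-\frac1{2S^2}\Big),\qquad
V_0(t,z)=\psi\Big(\frac{t^2/S^2+|z|^2}{m}\Big)(e^{-\beta t}-1)\frac{|z|^2}{2},
\]
\[
g(t,z)=\frac{t^2}{2S^2}+\sigma t+\Big(1+\frac1{2S^2}\Big)\frac{|z|^2}{2}+V_0(t,z).
\]
In the variables $(t/S,z)$, the term $V_0$ has gradient of norm at most $Ca\sqrt m$ and Hessian of norm at most $Ca$. For small $a$, the Hessian of $g$ in these variables lies between $I/2$ and $2I$. Also $\nabla_zg=A(t,z)\,z$ for a scalar $A\in[1/2,2]$.

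Define the statistic and the generator
\[
u=t+\tfrac\beta4(|z|^2-m),\qquad \mathcal A=\Delta_{t,z}-\nabla g\cdot\nabla .
\]
Direct differentiation gives
\begin{equation}\label{eq:eigen}
\mathcal Au+u/S^2=-\tfrac\beta2|z|^2-\partial_tV_0-\tfrac\beta2\ip{z}{\nabla_zV_0}.
\end{equation}
The right side vanishes on $\{t^2/S^2+|z|^2\le5m\}$. Everywhere, its absolute value is at most $C(\sqrt m/S+\beta|z|^2)$. Note also that $|u-t|\le\beta m\le aS$ when $|z|^2\le4m$.

\paragraph{Placing the mode.}
Let $F=\partial_tg(\rho,0)=\rho/S^2+\sigma$. The bound on $R$ gives $FR\le m/250$. Define
\[
H(r)=\int_0^r\min\{v_+,\sqrt m\}\,dv,\qquad t_c=\rho+R+FR^2/m,
\]
\[
h(t,y)=|y|^2+H\Big(\frac{\sqrt m}{R}|t-t_c|-\sqrt{m+|y|^2}\Big),\qquad f=g+h+\kappa .
\]
We have $0\le H'\le\sqrt m$ and $0\le H''\le1$, and the Hessian of $\sqrt{m+|y|^2}$ is at most $I/\sqrt m$. The $H$-term vanishes near $t=t_c$. It follows that:
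\begin{itemize}
\item $h-|y|^2/2$ is convex, and $h$ is $4$-smooth;
\item $|\partial_th|\le m/R$;
\item $\nabla_yh=A'y$ for a scalar $A'\in[1,2]$.
\end{itemize}
So $f$ is convex and $10$-smooth. The choice of $t_c$ gives $\partial_th(\rho,0)=-F$, and hence the minimizer of $f$ is $x^*=(\rho,0,0)$. The target is $\pi\propto e^{-f}$, with $x^*$ playing the role of the origin.

When $|y|^2\ge m/20$, the $H$-term vanishes for $|t-t_c|\le1.024R$. In particular it vanishes for
\[
t\in\mathcal I:=[-2QS,\ \rho+2R].
\]
Every $t\in\mathcal I$ also satisfies $t^2/S^2\le m$.

\paragraph{Assumption~\ref{as:tail}.}
Suppose $f(x)-f(x^*)\le d$. Strong convexity in $(z,y)$ gives $|z|,|y|\le C\sqrt m$. Use $g(t,z)\ge g(\rho,0)+F(t-\rho)$ and $H(r)\ge\sqrt m\,r-m/2$ to get
\[
f(x)-f(x^*)\ge\frac{m|t-\rho|}{2R}-Cm .
\]
So $|x-x^*|<M_\eta:=CR$. By convexity, the growth condition holds with $\eta=d/M_\eta$. Finally, $2d(d+1)/\eta^2+M_\eta^2\le CR^2\le M^2$.

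\subsection{The statistic under the target}

Let $\Phi$ be the function $t+\frac\beta4(\min\{|z|^2,4m\}-m)$, clipped to $[-R_0,R_0]$. It is $2$-Lipschitz.

\begin{lem}\label{lem:target}
In both cases $\Cov(\pi)\preceq\Lam I$. In Case 1, $\E_\pi\Phi\le\eps S$. In Case 2, $\E_\pi\Phi\le\rho/8$.
\end{lem}

\begin{proof}
First consider $\pi_2\propto e^{-g}$. In the variables $(t/S,z)$ it is $1/2$-strongly log-concave, with mode of norm $\sigma S\le a\sqrt m/2$. So $t^2/S^2+|z|^2\le4m$ except with probability $Ce^{-cm}$.

Integration by parts gives $\E_{\pi_2}\mathcal Au=0$. By \eqref{eq:eigen}, $|\E_{\pi_2}u|\le CSe^{-cm}$. Therefore $|\E_{\pi_2}t|\le CS$, and $t$ is sub-Gaussian at scale $S$. Its marginal potential $V$ satisfies $1/(2S^2)\le V''\le2/S^2$ and is minimized within $CS$ of $0$.

Now let $\pi_1\propto e^{-g-\kappa-|y|^2}$. In Case 1, its $(t,z)$-marginal is $\pi_2$.

In Case 2, its $t$-marginal has potential $V+\kappa$. At $t=\rho/16$ the slope of this potential is of order $\rho/S^2=1/s$. The slope is at least $c/s$ to the right of that point, and at most $C/s$ on the next interval of length $s$. To the left, the curvature is at least $1$. Hence
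\[
\pi_1(|t-\rho/16|>r)\le Ce^{-cr/s}.
\]

In both cases, the $H$-term vanishes with $\pi_1$-probability at least $1-Ce^{-cQ}$. Since $\pi\propto e^{-H}\pi_1$ and $H\ge0$, we get $\TV(\pi,\pi_1)\le Ce^{-cQ}$ and $\pi\le2\pi_1$.

The covariance of $(z,y)$ under $\pi$ is at most $2I$. The variance of $t$ is at most $CS^2$ in Case 1 and at most $Cs^2$ in Case 2. This gives $\Cov(\pi)\preceq\Lam I$.

In Case 1, $\Phi=u$ except with $\pi_1$-probability $Ce^{-cQ}$, and $\|u\|_{L^2(\pi_1)}\le CS$. So $\E_\pi\Phi\le CR_0e^{-cQ}\le\eps S$. In Case 2, $\E_\pi\Phi\le\E_\pi|t|+S\le\rho/16+Cs+S\le\rho/8$.
\end{proof}

Thus $\pi\in\mathcal C(L,M,\Lam)$ in both cases.

\subsection{The statistic along ULA}

Put $b=\beta m/320$.

\begin{lem}\label{lem:chain}
Fix a deterministic schedule. Let $w_0=\rho/2$, and let the numbers $w_k\in[0,\rho/2]$ satisfy
\begin{equation}\label{eq:w}
w_{k+1}\le(1-\g_k/S^2)\,w_k+b\g_k^2 .
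\end{equation}
Then $\E\Phi(X_n)\ge w_n-\eps S$ for every $n\le N$.
\end{lem}

\begin{proof}
Write $X_k=(t_k,z_k,y_k)$ and $u_k=u(X_k)$, and let $\mathcal F_k$ be the natural filtration.

\emph{The fast blocks.} We have $z_{k+1}=(1-\g_kA_k)z_k+\sqrt{2\g_k}\,\zeta_k$, with $\zeta_k$ standard Gaussian and $A_k\in[1/2,2]$ measurable with respect to $\mathcal F_k$. A noncentral chi-square law is stochastically increasing in its noncentrality. By induction, $|z_k|^2$ lies stochastically between its counterparts for $A\equiv2$ and $A\equiv1/2$. Those two chains are centered Gaussian, with coordinate variances in $[1/10,3]$. The same argument applies to $y_k$. Hence $|z_k|^2$ and $|y_k|^2$ lie in $[m/20,4m]$, except with probability $Ce^{-cm}$.

\emph{The noise.} Let $\Delta_k=(u_{k+1}-\E[u_{k+1}\mid\mathcal F_k])\,1_{\{|z_k|^2\le4m\}}$. When $|z_k|^2\le4m$, it equals
\[
\sqrt{2\g_k}\,\xi_k^{(t)}+\tfrac\beta2\sqrt{2\g_k}\,(1-\g_kA_k)\ip{z_k}{\zeta_k}+\tfrac\beta2\g_k(|\zeta_k|^2-m),
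\]
where $\xi_k^{(t)}$ is the noise in the $t$ coordinate. Since $\beta^2m\le1$, we have $\E[e^{\theta\Delta_k}\mid\mathcal F_k]\le e^{C\theta^2\g_k}$ for $|\theta|\le1$.

Define $Y_0=0$ and $Y_{k+1}=(1-\g_k/S^2)Y_k+\Delta_k$. Telescoping gives $\sum_{j<k}\g_j\prod_{j<i<k}(1-\g_i/S^2)\le S^2$. Therefore $\E Y_k=0$ and $\E e^{\pm Y_k/S}\le C$.

Let $\mathcal G$ be the event that $|t_0-\rho|\le S/4$ and that, for all $k\le n$,
\[
|z_k|^2,\ |y_k|^2\in[m/20,4m]\qquad\text{and}\qquad|Y_k|\le QS .
\]
Then $\Pr(\mathcal G^c)\le C(N+1)e^{-cQ}$.

\emph{The drift.} Put $v_k=u_k-Y_k$. Because $u$ is quadratic, on $\mathcal G$ we have the exact identity
\[
v_{k+1}=\Big(1-\frac{\g_k}{S^2}\Big)v_k+\g_k\Big(\mathcal Au+\frac u{S^2}-\partial_th-\kappa'\Big)(X_k)+\frac{\beta\g_k^2}{4}A_k^2|z_k|^2 .
\]
The last term is at least $b\g_k^2$, and $-\kappa'\ge0$.

We show by induction that $v_k\ge w_k$ on $\mathcal G$. Initially $v_0\ge\rho-S/4-aS\ge\rho/2$. If $v_k\ge w_k\ge0$, then $t_k\ge-2QS$, and there are two possibilities.
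\begin{itemize}
\item If $t_k\in\mathcal I$, then $\mathcal Au+u/S^2$ and $\partial_th$ both vanish at $X_k$. So $v_{k+1}\ge w_{k+1}$ by \eqref{eq:w}.
\item If $t_k>\rho+2R$, then $v_k\ge\rho+R$. The term in parentheses multiplying $\g_k$ is at least $-C\sqrt m/S-m/R\ge-2R$. So $v_{k+1}\ge0.9(\rho+R)-R/5\ge\rho\ge w_{k+1}$.
\end{itemize}

On $\mathcal G$ it follows that $\Phi(X_n)\ge\min\{u_n,R_0\}\ge Y_n+w_n$. Off $\mathcal G$ we have $\Phi(X_n)-Y_n-w_n\ge-2R_0-|Y_n|$. Taking expectations,
\[
\E\Phi(X_n)\ge w_n-CR_0\Pr(\mathcal G^c)^{1/2}\ge w_n-\eps S. \qedhere
\]
\end{proof}

\subsection{Conclusion of the proof}

\paragraph{Part 1.}
Define $w_k$ by
\[
\frac1{w_k}=\frac2\rho+\frac{k}{2bS^4},\qquad\text{where}\quad bS^4=cS^3\sqrt m .
\]
For every $\g$ we have $b\g^2-\g w/S^2\ge-w^2/(4bS^4)$. Moreover $w_k/(4bS^4)\le1/2$, and $1-x\ge1/(1+2x)$ for $0\le x\le1/2$. So this single sequence satisfies \eqref{eq:w} for \emph{every} schedule.

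The sequence is decreasing. Conditioning on a random schedule, Lemma~\ref{lem:chain} therefore gives $\E_\mu\Phi\ge w_N-\eps S$. Note also that
\begin{equation}\label{eq:N}
w_N\le\rho/4\quad\Longrightarrow\quad N\ge bS^4/w_N .
\end{equation}

Any of the three accuracy guarantees implies $\E_\mu\Phi-\E_\pi\Phi\le2\eps\max\{R_0,\sqrt\Lam\}$. For $\KL$ this uses Pinsker's inequality. Now apply Lemma~\ref{lem:target}, recalling that $\eps\le Q^{-20}$.
\begin{itemize}
\item In Case 1, $R_0\le\sqrt\Lam$. So $w_N\le4\eps\sqrt\Lam\le\rho/4$, and \eqref{eq:N} gives $N\ge c\sqrt m\,\Lam/(\eps Q^6)$.
\item In Case 2, $R_0\le2\rho$ and $\sqrt\Lam\le Q^3\rho$. So $w_N\le\rho/4$, and \eqref{eq:N} gives
\[
N\ge c\sqrt m\,\rho^{1/2}s^{3/2}\ge c\sqrt m\,M^{1/2}\Lam^{3/4}/Q^{11}.
\]
\end{itemize}
Choosing the case with the larger bound proves Part 1.

\paragraph{Part 2.}
Use the target of Case 2 with $w_k=(1-\g/S^2)^k\rho/2$, which satisfies \eqref{eq:w}. As above, $w_N\le\rho/4$. Hence
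\[
N\g\ge cS^2\ge cM\sqrt\Lam/Q^{12},
\]
and in particular $NL\g\ge1$.

The class also contains $\mathcal N(0,I/L)$. For this target, $X_N\sim\mathcal N(0,vI/L)$ with
\[
v-1=\frac{L\g}{2-L\g}\big(1-(1-L\g)^{2N}\big)\ge\frac{L\g}{4}.
\]
The total variation distance between $\mathcal N(0,vI)$ and $\mathcal N(0,I)$ is at least $c\min\{1,(v-1)\sqrt d\}$. Accuracy $\eps$ therefore forces $L\g\le C\eps/\sqrt d$. Dividing the lower bound on $N\g$ by this upper bound on $\g$ proves Part 2. \qed

\end{document}
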